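\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\hs}[1]{\left\| #1\right\|_{HS}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[Universality for random truncations]{A sharp universality threshold for random truncations of unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

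\begin{document}

\begin{abstract}
We study the eigenvalues of a uniformly chosen $m\times m$ principal submatrix of a deterministic $n\times n$ unitary matrix $H$ whose rows are multiplied by independent uniform phases, with $\frac mn\to\alpha\in(0,1)$. The limiting spectral measure is the same as for Haar measure whenever $\max|H_{ij}|=o(n^{-1/4})$, and this can fail when $\max|H_{ij}|\le\epsilon n^{-1/4}$, for any fixed $\epsilon>0$. For symmetric $H$ it is enough that $\max|H_{ij}|\to0$.

The proofs come from a general result on an arbitrary matrix plus a diagonal matrix with independent entries satisfying fractional moment bounds, which exclude atoms. After a deterministic diagonal similarity, the small singular values contribute little to the log-determinant. Further consequences include a single ring theorem for deterministic unitary matrices with vanishing entries and i.i.d.\ rotation-invariant damping bounded away from zero, and convergence of the spectral measure for non-Hermitian Anderson models on tori of any dimension, with bounded i.i.d.\ potentials of bounded density.
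\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be an $n\times n$ unitary matrix, let $\Theta$ be a diagonal matrix with independent entries uniform on the unit circle, and let $S$ be an independent, uniformly chosen $m$-element subset of $[n]=\{1,\dots,n\}$. We call the principal submatrix
\[U_m=(\Theta H)_{SS}\]
a random truncation of $H$, and write $\mu_m$ for its empirical spectral measure.

If $H$ is Haar-distributed, then $U_m$ belongs to the truncated unitary ensemble of \.Zyczkowski and Sommers \cite{ZS}. In that case, by a theorem of Petz and R\'effy \cite{PR}, as $\frac mn\to\alpha\in(0,1)$ the measure $\mu_m$ tends to the probability measure $\mu_\alpha$ with density
\[\frac{1-\alpha}{\pi\alpha(1-|z|^2)^2},\qquad |z|<\sqrt\alpha .\]
Meckes and Stewart gave a rate of convergence in \cite{MS1}, and concentration inequalities for counting functions and bulk eigenvalues in \cite{MS2}. These results all start from the explicit joint density of the eigenvalues.

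The truncated unitary ensemble is used as a model for open quantum systems whose evolution operators are far from Haar-distributed, so it is natural to ask which matrices $H$ lead to $\mu_\alpha$. For singular values and $*$-moments, Fourier and Hadamard matrices are known to behave like Haar matrices after a little randomization; see Farrell \cite{Far} and Anderson and Farrell \cite{AF}. Such information does not determine the eigenvalues of a non-normal matrix. Our first result identifies the bound on the entries of $H$ which forces the limit $\mu_\alpha$. No other assumption on $H$ is made.

\begin{thm}\label{T:main}
Let $H=H_n$ be deterministic unitary matrices, and let $\frac mn\to\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $\max_{i,j}|H_{ij}|=o(n^{-1/4})$, then $\mu_m\to\mu_\alpha$ weakly in probability.
\item For every $\epsilon\in(0,1]$ there are unitary matrices, defined for infinitely many $n$, with $\max_{i,j}|H_{ij}|\le\epsilon n^{-1/4}$ and
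\[\P\left[\mu_m(\{0\})\ge\tfrac19(1-\alpha)\epsilon^4\right]\to1.\]
\item If $H=H^{T}$ and $\max_{i,j}|H_{ij}|\to0$, then $\mu_m\to\mu_\alpha$ weakly in probability.
\end{enumerate}
\end{thm}

The threshold disappears if rows are damped instead of deleted. Let $d$ be a rotation-invariant complex random variable such that $|d|$ is nonconstant and takes values in $[\delta,1]$ for some $\delta>0$. Put $r_-=(\E|d|^{-2})^{-1/2}$ and $r_+=(\E|d|^2)^{1/2}$. The single ring law of $d$, found by Haagerup and Larsen \cite{HL}, is the rotation-invariant probability measure on $\{r_-<|z|<r_+\}$ for which the mass of $\{|z|\le r\}$ is the unique $F\in(0,1)$ with
\begin{equation}\label{E:ring}
\E\,\frac{r^2}{Fr^2+(1-F)|d|^2}=1 .
\end{equation}

\begin{thm}\label{T:soft}
Let $D$ be diagonal, with entries which are independent copies of $d$ as above. If $H=H_n$ are deterministic unitary matrices with $\max_{i,j}|H_{ij}|\to0$, then the empirical spectral measure of $DH$ converges weakly in probability to the single ring law of $d$.
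\end{thm}

For Haar-distributed $H$ this is the single ring theorem of Guionnet, Krishnapur and Zeitouni \cite{GKZ}; see also \cite{RV} and, for the local version, \cite{BES}. Those proofs need a polynomial lower bound on a smallest singular value, which Rudelson and Vershynin \cite{RV} derived from the invariance of Haar measure. We use instead a general fact about diagonal perturbations.

Let $A$ be any deterministic $n\times n$ complex matrix, and let $y_1,\dots,y_n$ be independent complex random variables such that, for some $\gamma\in(0,1]$ and $K<\infty$,
\begin{equation}\label{E:reg}
\E|y_i|^\gamma\le K\qquad\text{and}\qquad\sup_{\zeta\in\C}\E|y_i-\zeta|^{-\gamma}\le K .
\end{equation}
This holds with $\gamma=\frac12$ for the uniform distribution on a circle, and for bounded real variables with a bounded density. Let $B=A-\diag(y_i)$. The matrix $B$ can be very close to singular: if $A$ is a nilpotent Jordan block and $|y_i|=\frac12$, then $\|B^{-1}\|\ge2^n$. In this example the problem is cured by a diagonal similarity
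\[B_\phi=e^{\phi}Be^{-\phi}=A_\phi-\diag(y_i),\qquad\phi\in\R^n,\]
where we identify vectors with diagonal matrices. The next theorem shows that a similarity of this kind always exists. Write $\sigma_1\le\sigma_2\le\cdots$ for singular values, and call $A$ \emph{homogeneous} if it commutes with the permutation matrices of a group acting transitively on $[n]$.

\begin{thm}\label{T:gauge}
Assume \eqref{E:reg}, let $1\le k\le n$, and put $h=k\log(\frac{en}k)$. There is a deterministic $\phi\in\R^n$, depending on $A$, $k$ and the laws of the $y_i$, such that for all $t\ge1$,
\[\P\left[\sum_{j=1}^k\log^+\frac1{\sigma_j(B_\phi)}\ge Ct\sqrt{nh}\right]\le e^{-th}.\]
The constant $C$ depends only on $\gamma$ and $K$. One can take $\phi=0$ if $A=A^T$, or if $A$ is homogeneous and the $y_i$ are identically distributed.
\end{thm}

For $\eta\ge0$ let
\[L_\eta(B)=\tfrac12\log\det(B^*B+\eta^2),\]
so that $L_0(B)=\log|\det B|$. The main difficulty in Girko's Hermitization method is to exchange the limits $\eta\to0$ and $n\to\infty$ in $\frac1nL_\eta$. After minimizing over diagonal similarities, the exchange is valid uniformly over all matrices $A$.

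\begin{cor}\label{T:variational}
Assume \eqref{E:reg}. There are $C,\eta_0>0$, depending only on $\gamma$ and $K$, such that for $0<\eta\le\eta_0$,
\[0\le\inf_{\phi\in\R^n}\frac1n\E L_\eta(B_\phi)-\frac1n\E\log|\det B|\le C\left(\frac{\log\log(1/\eta)}{\log(1/\eta)}+\sqrt{\frac{\log(en)}n}\right).\]
In the two special cases of Theorem \ref{T:gauge}, the infimum can be replaced by the value at $\phi=0$.
\end{cor}

\begin{cor}\label{T:Brown}
Let $A_n$ be symmetric or homogeneous $n\times n$ matrices with $\sup_n\|A_n\|<\infty$. Let $X_n=\Theta A_n$, or let $X_n=A_n+\diag(v_i)$, where the $v_i$ are i.i.d.\ with a fixed compactly supported law satisfying \eqref{E:reg}. Suppose that for almost every $z$, the expected empirical singular value distribution of $X_n-z$ converges weakly to a measure $\nu_z$. Then the empirical spectral measure of $X_n$ converges weakly in probability to the Brown measure $\frac1{2\pi}\Delta_z\int\log t\,d\nu_z(t)$.
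\end{cor}

For example, let $A_n$ be convolution on a discrete torus $(\Z/L\Z)^p$ by a fixed finitely supported function on $\Z^p$. The expected $*$-moments of $X_n$ do not depend on $L$ once $L$ is large, so the corollary applies. This covers the non-Hermitian Anderson model of Hatano and Nelson \cite{HN}, with periodic boundary conditions and potentials as in the corollary, in every dimension. In dimension one the limit was found by Goldsheid and Khoruzhenko \cite{GK} using transfer matrices.

Diagonal similarities appear in \cite{HN} as imaginary gauge transformations, and minimizing a log-determinant over linear $\phi$ was proposed for translation-invariant models by Wang, Song and Wang \cite{WSW}. Small singular values under diagonal perturbation were studied for permutation matrices in \cite{BD} and for bidiagonal matrices in \cite{BPZ}. \'Sniady's regularization theorem \cite{Sni} applies to general matrices, but perturbs all $n^2$ entries. Our argument combines fractional moment bounds, in the manner of Aizenman and Molchanov \cite{AM}, with a capacity inequality for stable polynomials of Anari and Oveis Gharan \cite{AO}, which extends a method of Gurvits \cite{Gur}. The limit theorems here are macroscopic; we do not prove rigidity of individual eigenvalues.

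Throughout, $\|\cdot\|$, $\hs{\cdot}$ and $\|\cdot\|_1$ are the operator, Hilbert--Schmidt and trace norms, $\phi(I)=\sum_{i\in I}\phi_i$, and the empty determinant is $1$. The constants $c,C>0$ do not depend on $n$ and may change between occurrences.

\section{Scaling}\label{S:scaling}

In this section constants depend only on $\gamma$ and $K$. By the Cauchy--Binet formula,
\begin{equation}\label{E:CB}
e^{2L_\eta(B_\phi)}=\sum_{|I|=|J|}\eta^{2(n-|I|)}\,|\det B_{IJ}|^2\,e^{2\phi(I)-2\phi(J)} .
\end{equation}
In particular, $\phi\mapsto L_\eta(B_\phi)$ is convex. The terms with $I=J$ do not depend on $\phi$, and the first lemma bounds the infimum of such a sum using these terms alone. It is a form of the inequality in \cite{AO}; we include a proof.

\begin{lemma}\label{L:scaling}
For every $n\times n$ matrix $G$ and every $t>0$,
\[\inf_{\phi\in\R^n}\det\left(1+t^2G_\phi G_\phi^*\right)\le(1+t^2)^n\sum_{I\subseteq[n]}|\det G_{II}|^2 .\]
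\end{lemma}

\begin{proof}
A polynomial is stable if it does not vanish when all its variables lie in the open upper half-plane. Differentiating a stable polynomial, or giving a variable a real value, produces a stable polynomial or zero \cite[Lemma 2.4]{Wag}. Let
\[p_0(a,b)=\det(1+aGbG^*)=\sum_{|I|=|J|}|\det G_{IJ}|^2\prod_{i\in I}a_i\prod_{j\in J}b_j .\]
Given $p_{j-1}$, write
\[p_{j-1}=c_{00}+c_{10}a_j+c_{01}b_j+c_{11}a_jb_j,\]
with coefficients depending on the variables of index larger than $j$, and put $p_j=c_{00}+c_{11}$. Each $p_j$ has nonnegative coefficients and a positive constant term, and $p_n=\sum_I|\det G_{II}|^2$.

Each $p_j(a,-b)$ is stable. For $j=0$, it equals $\det(a)\det(a^{-1}-GbG^*)$, and the last matrix has negative definite imaginary part. If $p_{j-1}(a,-b)$ is stable, substitute $a_j=x$ and $b_j=-1/x$ and multiply by $x$. The result is the stable polynomial $c_{01}+(c_{00}+c_{11})x+c_{10}x^2$, with coefficients evaluated at $(a,-b)$. Its derivative at $x=0$ is $p_j(a,-b)$.

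Now fix positive values for the variables of $p_{j-1}$ of index larger than $j$. Then $c_{00}+c_{10}x-c_{01}y-c_{11}xy$ is stable. It vanishes at $x=\frac{c_{01}y-c_{00}}{c_{10}-c_{11}y}$, so this map cannot preserve the upper half-plane, and hence $c_{10}c_{01}\le c_{00}c_{11}$. With $a_j=te^{2\phi_j}$ and $b_j=te^{-2\phi_j}$, it follows that
\[\inf_{\phi_j}p_{j-1}=c_{00}+2t\sqrt{c_{10}c_{01}}+t^2c_{11}\le\left(\sqrt{c_{00}}+t\sqrt{c_{11}}\right)^2\le(1+t^2)p_j .\]
Iterate, and note that $p_0(te^{2\phi},te^{-2\phi})=\det(1+t^2G_\phi G_\phi^*)$.
\end{proof}

For the rest of the section, $B=A-\diag(y_i)$ and \eqref{E:reg} holds. The $y_i$ have no atoms, so a nonzero polynomial in them is almost surely nonzero. In particular, all principal submatrices of $B$ are almost surely invertible. Let $G=B^{-1}$. By Jacobi's identity,
\begin{equation}\label{E:Jacobi}
|\det G_{IJ}|=\frac{|\det B_{J^cI^c}|}{|\det B|}.
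\end{equation}

\begin{lemma}\label{L:random}
For $0<\eta\le1$,
\[\E\Big[\inf_{\phi\in\R^n}L_\eta(B_\phi)-L_0(B)\Big]\le Cn\eta^{\gamma/2}.\]
\end{lemma}

\begin{proof}
If $B^{(i)}$ is $B$ with row and column $i$ deleted, then $\det B=(\zeta-y_i)\det B^{(i)}$ with $\zeta$ independent of $y_i$. Integrating $|\det B|^{-\gamma}$ over $y_i$ therefore gives at most $K|\det B^{(i)}|^{-\gamma}$. Repeating this for each $i\in I$ and using \eqref{E:Jacobi},
\[\E|\det G_{II}|^\gamma\le K^{|I|}.\]
Now
\begin{equation}\label{E:excess}
L_\eta(B_\phi)-L_0(B)=\frac12\sum_j\log\left(1+\frac{\eta^2}{\sigma_j(B_\phi)^2}\right)=\frac12\log\det(1+\eta^2G_\phi G_\phi^*).
\end{equation}
By Lemma \ref{L:scaling} for the matrix $\sqrt\eta\,G$ with $t=\sqrt\eta$, the infimum of \eqref{E:excess} is at most
\[\frac{n\eta}2+\frac12\log\sum_I\eta^{|I|}|\det G_{II}|^2\le\frac{n\eta}2+\frac1\gamma\log\sum_I\eta^{\gamma|I|/2}|\det G_{II}|^\gamma .\]
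The last sum has mean at most $(1+K\eta^{\gamma/2})^n$, and Jensen's inequality finishes the proof.
\end{proof}

The similarity in Lemma \ref{L:random} depends on the $y_i$. To make it deterministic, we use concentration of the individual minors.

\begin{lemma}\label{L:conc}
Let $P$ be a nonzero polynomial of degree at most one in each variable, and let $Z=\log|P(y_1,\dots,y_n)|$. Then $Z$ is integrable, and $\E e^{\lambda(Z-\E Z)}\le e^{Cn\lambda^2}$ for $|\lambda|\le\frac\gamma2$.
\end{lemma}

\begin{proof}
Let $Z'$ be obtained by replacing $y_i$ with an independent copy $y_i'$. Given the other variables, either $Z'=Z$, or $e^{Z'-Z}=\frac{|y_i'-\zeta|}{|y_i-\zeta|}$ for a fixed $\zeta$. By the Cauchy--Schwarz inequality,
\[\E\left(\frac{|y_i'-\zeta|}{|y_i-\zeta|}\right)^{\gamma/2}\le1+\E\frac{|y_i-y_i'|^{\gamma/2}}{|y_i-\zeta|^{\gamma/2}}\le1+\sqrt2K .\]
So the conditional mean of $e^{\frac\gamma2|Z-Z'|}$ is at most $C$. Replacing the variables one at a time shows that $Z$ is integrable. By Jensen's inequality, the increments $\xi_i$ of the Doob martingale of $Z$ satisfy $\E[e^{\frac\gamma2|\xi_i|}\mid y_1,\dots,y_{i-1}]\le C$. The claim follows from the bound $e^{\lambda x}\le1+\lambda x+(2\lambda/\gamma)^2e^{\frac\gamma2|x|}$.
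\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gauge}]
Let
\[\Psi(\phi)=\sum_{j=1}^k\log^+\frac1{\sigma_j(B_\phi)}=\max_{0\le j\le k}\log\big\|{\textstyle\bigwedge^j}G_\phi\big\| .\]
The entries of $\bigwedge^jG_\phi$ are $e^{\phi(I)-\phi(J)}\det G_{IJ}$, with $|I|=|J|=j$. Let $\mathcal P$ be the set of pairs with $|I|=|J|\le k$ for which $\det B_{J^cI^c}$ is not the zero polynomial. Since $\sum_{j\le k}\binom nj\le e^h$, we have $|\mathcal P|\le e^{2h}$; also $1\le h\le n$. Put $a_{IJ}=\E\log|\det G_{IJ}|$ and
\[M(\phi)=\max_{(I,J)\in\mathcal P}\big(a_{IJ}+\phi(I)-\phi(J)\big),\qquad \Delta=\max_{(I,J)\in\mathcal P}\big|\log|\det G_{IJ}|-a_{IJ}\big| .\]
Comparing the norm of a matrix with its largest entry gives, for all $\phi$ simultaneously,
\begin{equation}\label{E:sandwich}
M(\phi)-\Delta\le\Psi(\phi)\le M(\phi)+\Delta+h .
\end{equation}
By \eqref{E:Jacobi}, Lemma \ref{L:conc} and the Cauchy--Schwarz inequality, $\E e^{\lambda\Delta}\le2e^{2h+Cn\lambda^2}$ for $0\le\lambda\le\frac\gamma4$. Taking $\lambda=\frac\gamma4\sqrt{h/n}$ yields
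\begin{equation}\label{E:Delta}
\E\Delta\le C\sqrt{nh},\qquad\P\big[\Delta\ge Ct\sqrt{nh}\big]\le e^{-th}\quad(t\ge1).
\end{equation}

By \eqref{E:excess}, $\Psi(\phi)\le k\log\frac1\eta+L_\eta(B_\phi)-L_0(B)$ for $\eta\le1$. Lemma \ref{L:random} with $\eta=(k/n)^{2/\gamma}$ thus gives $\E\inf_\phi\Psi(\phi)\le Ch$. Since $M$ is deterministic, \eqref{E:sandwich} implies that
\[\inf_\phi M(\phi)\le Ch+\E\Delta\le C\sqrt{nh}.\]
Any $\phi$ with $M(\phi)\le\inf M+1$ has the required property, by \eqref{E:sandwich} and \eqref{E:Delta}.

Finally, $M$ is convex and is unchanged by adding a constant to $\phi$. If $A=A^T$, then $a_{IJ}=a_{JI}$, so $M$ is even and is minimized at $0$. In the homogeneous case $M$ is invariant under a transitive group, and the average of $\phi$ over that group is constant, so again $M$ is minimized at $0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{T:variational}]
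The lower bound is clear from \eqref{E:excess}. Put $b=\log\frac1\eta$ and $k=\lceil C_1n\frac{\log b}{b^2}\rceil$, where $C_1$ is a large constant and $\eta_0$ is small enough that $k\le n$ and $b\ge e$. Take $\phi$ and $C$ from Theorem \ref{T:gauge}, and write $\Psi=\Psi(\phi)$ and $t_0=2C\sqrt{nh}$. Since $\log\frac{en}k\le3\log b$, we have $t_0/k\le b/2$ if $C_1$ is large enough.

For $j>k$,
\[\log\frac1{\sigma_j(B_\phi)}\le\frac\Psi k\le\frac b2+\frac{(\Psi-t_0)_+}k .\]
Splitting the sum in \eqref{E:excess} at $j=k$ therefore gives
\[L_\eta(B_\phi)-L_0(B)\le\Psi+k+n\eta+\frac nk(\Psi-t_0)_+ .\]
By Theorem \ref{T:gauge}, $\E(\Psi-t_0)_+\le C\sqrt{nh}\,e^{-h}\le C\sqrt{nh}\,\frac kn$. The right side above thus has mean at most $C\sqrt{nh}+n\eta$. To conclude, note that $h\le\log(en)+Cn\frac{\log^2b}{b^2}$.
\end{proof}

We pass from determinants to eigenvalues in the usual way. The logarithmic potentials of probability measures on a fixed disc are uniformly bounded in $L^2_{loc}$. If they converge in probability at almost every point of an open set, then they converge in probability in $L^1_{loc}$ there, and the measures converge vaguely on that set to $\frac1{2\pi}$ times the Laplacian of the limit. If the limiting measure has mass one, the convergence is weak convergence on $\C$.

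\begin{proof}[Proof of Corollary \ref{T:Brown}]
For $z\ne0$, the matrix $X_n-z$ has the same singular values as $A_n-\diag(y_i)$, with $y_i=z\overline{\Theta_{ii}}$ or $y_i=z-v_i$. These variables satisfy \eqref{E:reg}. For almost every $z$ and every $\eta>0$,
\[\tfrac1n\E L_\eta(X_n-z)\to\tfrac12\int\log(t^2+\eta^2)\,d\nu_z(t).\]
By Corollary \ref{T:variational} with $\phi=0$, this also holds for $\eta=0$, with a finite limit. By Lemma \ref{L:conc}, $\frac1n\log|\det(X_n-z)|$ converges to the same limit in probability.
\end{proof}

\section{Resolvents}\label{S:resolvents}

To prove Theorems \ref{T:main} and \ref{T:soft}, we must compute $L_\eta$ and show that a diagonal similarity cannot reduce it by much. We begin with its derivative at $\phi=0$.

For any square matrix $B$ and $\re\eta>0$, let
\[\cG=\begin{pmatrix}\cG^{11}&\cG^{12}\\ \cG^{21}&\cG^{22}\end{pmatrix}=\begin{pmatrix}-\ii\eta&B\\B^*&-\ii\eta\end{pmatrix}^{-1},\]
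so that $\|\cG\|\le1/\re\eta$. For real $\eta$, the derivative of $L_\eta$ at $B$ in the direction $Z$ is $\re\tr(\cG^{21}Z)$. For a real vector $f$, define the \emph{flux}
\begin{equation}\label{E:flux}
\Phi_\eta(f)=\tr\big(\cG^{21}[f,B]\big)=\ii\eta\tr\big(f(\cG^{11}-\cG^{22})\big).
\end{equation}
For real $\eta$ this is real, and equals $\frac d{dt}L_\eta(B_{tf})$ at $t=0$. For a set $E$ of indices, let
\[\partial(E)=\hs{[\ind E,B]}^2=\sum_{i,j}|B_{ij}|^2\,|\ind E(i)-\ind E(j)| .\]
The identity $[f,X^{-1}]=-X^{-1}[f,X]X^{-1}$ gives $\hs{[\ind E,\cG^{21}]}\le(\re\eta)^{-2}\sqrt{2\partial(E)}$. Hence, if $Z$ vanishes on $E\times E$ and on $E^c\times E^c$, then
\begin{equation}\label{E:commutator}
|\tr(\cG^{21}Z)|\le\frac{\sqrt{2\partial(E)}}{(\re\eta)^2}\hs Z;\qquad\text{in particular,}\quad|\Phi_\eta(\ind E)|\le\frac{\sqrt2\,\partial(E)}{(\re\eta)^2}.
\end{equation}

We treat damping and deletion together. Let $d_1,\dots,d_n$ be independent copies of a rotation-invariant variable $d$, where $|d|$ is nonconstant with values in $\{0\}\cup[\delta,1]$. Fix $z\ne0$ and put
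\begin{equation}\label{E:model}
r=|z|,\qquad S=\{i:d_i\ne0\},\qquad y_i=\frac z{d_i}\quad(i\in S),\qquad B=H_{SS}-\diag(y_i).
\end{equation}
Extend $\cG$ by zero to the indices outside $S$. Then $\Phi_\eta(f)=\tr(\cG^{21}[f,H])$ for $f\in\R^n$, and this depends only on $f|_S$. Let
\[\kappa=\max_{i,j}|H_{ij}|^2,\qquad\Gamma_{ij}=\tfrac12\big(|H_{ij}|^2+|H_{ji}|^2\big),\qquad\cE(f)=\hs{[f,H]}^2=\sum_{i,j}\Gamma_{ij}(f_i-f_j)^2 .\]
The matrix $\Gamma$ is symmetric and stochastic, and $\hs\Gamma^2\le n\kappa$.

To describe the limit of $L_\eta$, let
\[q(s)=\left(\E\frac{|d|^2}{r^2+s^2|d|^2}\right)^{-1}-s^2 .\]
By the Cauchy--Schwarz inequality, $q'(s)>0$ for $s>0$. Moreover, $q(0)=r^2/\E|d|^2$ and $q(\infty)=r^2\E|d|^{-2}\in(0,\infty]$. For $\eta>0$, the equation
\begin{equation}\label{E:u}
q(\eta+u)=1+\frac\eta u-\eta(\eta+u)
\end{equation}
has a unique solution $u=u(\eta)>0$, because its right side decreases from $\infty$ to $-\infty$. The solution is real analytic in $\eta$, and $q>0$ implies that $u\le2/\eta$ for $\eta\ge2$. With $s=\eta+u$, equation \eqref{E:u} is equivalent to
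\begin{equation}\label{E:subordination}
\E\frac{s|d|^2}{r^2+s^2|d|^2}=\frac u{1+u^2}.
\end{equation}
Define
\[\ell(\eta)=\frac12\E\left[\ind{d\ne0}\log\left(\frac{r^2}{|d|^2}+(\eta+u)^2\right)\right]-\frac12\log(1+u^2).\]
By \eqref{E:subordination}, this expression is stationary in $u$, and $\ell'(\eta)=\frac u{1+u^2}$.

Suppose that $r_-<r<r_+$, where $r_-=0$ if $\P[d=0]>0$. Then there is a unique $u_0>0$ with $q(u_0)=1$, and monotonicity in \eqref{E:u} shows that $u(\eta)\to u_0$ as $\eta\to0$. Thus $\ell(0+)$ is given by the formula for $\ell$ with $\eta=0$ and $u=u_0$.

Let $\cH=\left(\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right)$, so that $\cH^2=1$. In the next two lemmas we regard $2n\times2n$ matrices as $n\times n$ arrays of $2\times2$ blocks, by grouping the indices $i$ and $n+i$. We write $|\cdot|$ for the Hilbert--Schmidt norm of a block. The constants in these two lemmas are absolute.

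\begin{lemma}\label{L:R}
There is $\tau>0$ with the following property. Let $T$ be block diagonal, with independent mean-zero blocks satisfying $\|T_i\|\le\tau$, and let $R=(\cH+T)^{-1}$. Then for all $i$ and all deterministic $Z$,
\[\E|R_{ii}|^2\le C\kappa,\qquad\|\E R-\cH\|^2\le C\kappa,\qquad\var\tr(RZ)\le C\hs Z^2 .\]
\end{lemma}

\begin{proof}
For small $\tau$ we have $\|R\|\le2$. The matrix $(|R_{ij}|^2)$ then has row and column sums at most $8$, and hence norm at most $8$. Put
\[\beta=\|\E R-\cH\|,\qquad w=\max_i\E|R_{ii}|^2,\qquad Q=\max_i\E\sum_j\big(|R_{ij}|^4+|R_{ji}|^4\big).\]
Replacing $T_k$ by another block $T_k+\Delta$ of norm at most $\tau$ changes $R$ by
\begin{equation}\label{E:update}
-R_{\cdot k}\,\Delta(1+R_{kk}\Delta)^{-1}R_{k\cdot},
\end{equation}
and so changes $R_{ij}$ by at most $C\tau|R_{ik}||R_{kj}|$.

We use the Efron--Stein inequality and its $L^4$ version \cite[Theorem 2]{BBLM}: if resampling the $k$th variable changes $X$ by at most $c_k$, where $c_k$ is a function of the original variables, then $\E|X-\E X|^p\le C\E(\sum_kc_k^2)^{p/2}$ for $p=2,4$. This gives $\E|R_{ii}-\E R_{ii}|^2\le C\tau^2Q$ and
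\[\sum_j\E|R_{ij}-\E R_{ij}|^4\le C\tau^4\,\E\sum_j\Big(\sum_k|R_{ik}|^2|R_{kj}|^2\Big)^2\le C\tau^4Q ,\]
and likewise for columns. Also $|\E R_{ij}|^2\le C(\kappa+\beta^2)$, and the matrix $(|\E R_{ij}|^2)$ has row and column sums at most $8$. Therefore
\begin{equation}\label{E:system}
Q\le C(\kappa+\beta^2)+C\tau^4Q,\qquad w\le C(\kappa+\beta^2)+C\tau^2Q .
\end{equation}

To bound $\beta$, write $R=\cH-\cH TR$. Let $R^{(k)}$ be $R$ with $T_k$ set to zero. Then $R^{(k)}_{k\cdot}=(1-R_{kk}T_k)^{-1}R_{k\cdot}$ and $\E[T_kR^{(k)}_{k\cdot}]=0$. Hence $\E[TR]=\E[WR]$, where $W$ is block diagonal with
\[W_k=T_k\big(1-(1-R_{kk}T_k)^{-1}\big),\qquad\|W_k\|\le C\tau^2|R_{kk}| .\]
For deterministic unit vectors $x,x'$ we get $|\langle x,\E[WR]x'\rangle|\le2\E\|W^*x\|\le C\tau^2\sqrt w$. So $\beta^2\le C\tau^4w$, and for small $\tau$, \eqref{E:system} gives $Q,w,\beta^2\le C\kappa$.

Finally, by \eqref{E:update} and the Efron--Stein inequality,
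\[\var\tr(RZ)\le C\,\E\sum_k|(RZR)_{kk}|^2\le C\hs Z^2.\qedhere\]
\end{proof}

In the suprema below we omit those $f$ for which $[f,H]=0$; the flux vanishes on them.

\begin{lemma}\label{L:large}
There is an absolute constant $\eta_1$ such that for real $\eta\ge\eta_1$, in the model \eqref{E:model},
\[\Big|\frac{\E\tr\cG^{11}}{\ii n}-\ell'(\eta)\Big|\le C\sqrt\kappa,\qquad\sup_{f\in\R^n}\frac{|\E\Phi_\eta(f)|}{\|[f,H]\|_1}\le C\sqrt\kappa,\qquad\E\sup_{f\in\R^n}\frac{\Phi_\eta(f)^2}{\cE(f)}\le Cn\kappa .\]
\end{lemma}

\begin{proof}
We center the disorder as in the coherent potential approximation. With $s=\eta+u$, let $g$ be block diagonal with
\[g_i=\frac1{s^2+|y_i|^2}\begin{pmatrix}\ii s&-y_i\\-\overline{y_i}&\ii s\end{pmatrix}\quad(i\in S),\qquad g_i=0\quad(i\notin S).\]
The definition of $\cG$ gives $(1+g(\cH+\ii u))\cG=g$. By rotation invariance and \eqref{E:subordination}, $\E g_i=\frac{\ii u}{1+u^2}$. So $T=(1+u^2)g-\ii u$ has independent mean-zero blocks of norm at most $C/\eta$, and Lemma \ref{L:R} applies if $\eta_1$ is large.

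Let $\cK=(\cH+\ii u)^{-1}=\frac{\cH-\ii u}{1+u^2}$. Then $(\cK+g)^{-1}=(1+u^2)R$ and $\cG=\cK(\cK+g)^{-1}g$, so that
\begin{equation}\label{E:two}
\cG=g-(1+u^2)gRg=\cK-(1+u^2)\cK R\cK .
\end{equation}
The first expression gives $|\cG_{ii}-g_i|\le C\eta^{-2}|R_{ii}|$, which proves the first claim. Since the two diagonal entries of $g_i$ agree, it also gives $\E\Phi_\eta(e_i)^2\le C\kappa$ for the coordinate vectors $e_i$, by \eqref{E:flux}.

The second expression in \eqref{E:two} shows that $\E\cG$ is within $C\sqrt\kappa$, in norm, of a linear combination of $1$ and $\cH$. Thus $\E\cG^{21}$ is within $C\sqrt\kappa$ of a multiple of $H^*$. Since $\tr(H^*[f,H])=0$, the second claim follows. The same expression gives $\var\Phi_\eta(f)\le C\cE(f)$.

For the third claim, the second one gives $|\E\Phi_\eta(f)|^2\le Cn\kappa\,\cE(f)$, so it remains to treat the centered flux. Let $(f_a)$ be an orthonormal basis of eigenvectors of $\Gamma$. Since $\cE(f)=2\langle f,(1-\Gamma)f\rangle$,
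\[\E\sup_f\frac{(\Phi_\eta(f)-\E\Phi_\eta(f))^2}{\cE(f)}=\sum_{a:\,\cE(f_a)>0}\frac{\var\Phi_\eta(f_a)}{\cE(f_a)} .\]
At most $4n\kappa$ eigenvalues of $\Gamma$ exceed $\frac12$, and each contributes at most $C$. For the others $\cE(f_a)\ge1$, and by Parseval's identity they contribute at most $\sum_i\var\Phi_\eta(e_i)\le Cn\kappa$ in total.
\end{proof}

We reach small $\eta$ by analytic continuation, in the following form.
\begin{enumerate}[label=($*$)]
\item\label{Montel} Given $\eta,\epsilon>0$, there are $\epsilon'>0$ and a finite subset of $[\eta_1,\eta_1+1]$ with this property: if $\varphi$ is holomorphic on the right half-plane, $|\varphi(\zeta)|\le2+2(\re\zeta)^{-2}$ there, and $|\varphi|\le\epsilon'$ on the finite set, then $|\varphi(\eta)|\le\epsilon$.
\end{enumerate}
Indeed, otherwise Montel's theorem would produce a nonzero holomorphic function vanishing on $[\eta_1,\eta_1+1]$.

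\begin{cor}\label{L:all}
Suppose that $\kappa\to0$ and that the law of $d$ is fixed. For every $\eta>0$,
\[\E\Big|\frac1nL_\eta(B)-\ell(\eta)\Big|\to0\qquad\text{and}\qquad\sup_{f\in\R^n}\frac{|\E\Phi_\eta(f)|}{\|[f,H]\|_1}\to0 .\]
\end{cor}

\begin{proof}
The second claim follows from Lemma \ref{L:large} and \ref{Montel}, since $|\Phi_\zeta(f)|\le\|[f,H]\|_1/\re\zeta$.

For the first, $\frac d{d\eta}L_\eta(B)=-\ii\tr\cG^{11}$. By Lemma \ref{L:large}, Vitali's theorem and the analyticity of $\ell$, the derivative of $\frac1n\E L_\eta(B)$ tends to $\ell'$ locally uniformly on $(0,\infty)$. As $\eta\to\infty$, both $\frac1n\E L_\eta(B)$ and $\ell(\eta)$ equal $\P[d\ne0]\log\eta+o(1)$, uniformly in $n$, because $\|B\|\le1+r/\delta$. So $\frac1n\E L_\eta(B)\to\ell(\eta)$. By interlacing, changing one $d_i$ changes $L_\eta(B)$ by a bounded amount, so $\var L_\eta(B)=O(n)$.
\end{proof}

\section{Bottlenecks}\label{S:bottlenecks}

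Deleting a row is a discrete choice, to which Lemma \ref{L:conc} does not apply. For truncations we must therefore rule out similarities which depend on $S$. The next lemma is deterministic. It says that no similarity helps much if the flux across every large cut is small compared with the size of the cut.

\begin{lemma}\label{L:slabs}
Let $b>0$ and $\eta,c_0\in(0,1]$. There are $\epsilon,C>0$, depending only on these numbers, with the following property. Let $B$ be an $m\times m$ matrix with $\|B\|\le b$, let $v,N>0$, and suppose that for all $E\subseteq[m]$,
\begin{enumerate}[label=(\roman*)]
\item if $\partial(E)>v$, then $|\Phi_\eta(\ind E)|\le\epsilon\,\partial(E)$;
\item if $|E|\le N$, then $\partial(E)\ge c_0|E|$.
\end{enumerate}
Then $L_\eta(B_\phi)\ge L_\eta(B)-Cv\left(1+\frac mN\right)$ for every $\phi\in\Z^m$.
\end{lemma}

\begin{proof}
Let $\Lambda(\phi)=L_\eta(B_\phi)-L_\eta(B)$. The idea is to split $\phi$ along its level sets. We show that $\Lambda$ is superadditive under this splitting, that a level with a large cut cannot decrease $\Lambda$, and that the remaining levels form a few groups, each of which costs $O(v)$.

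\smallskip\noindent{\bf Superadditivity.}
Write $\hat f=f\oplus f$ and $V=\binom B{\eta I}$. Up to an affine function, $\Lambda(\phi)=\frac12\log\det(V^*e^{2\hat\phi}V)$. Let $\Pi$ be the orthogonal projection onto the range of $e^{\hat\phi}V$, which is also the range of $\binom{B_\phi}{\eta I}$. Differentiating twice,
\begin{equation}\label{E:Hessian}
\nabla^2\Lambda(\phi)[f,g]=2\tr\big(\Pi\hat f(1-\Pi)\hat g\big)=\sum_{x,y}|\Pi_{xy}|^2(\hat f_x-\hat f_y)(\hat g_x-\hat g_y).
\end{equation}
If $f$ and $g$ are nondecreasing functions of the same vector, this is nonnegative for every $\phi$, and so
\begin{equation}\label{E:super}
\Lambda(f+g)\ge\Lambda(f)+\Lambda(g).
\end{equation}

\smallskip\noindent{\bf Large cuts.}
Let $f=\ind E$ and $\phi=tf$ with $0\le t\le1$. Then $\|B_\phi\|\le eb$, $\hs{[f,B_\phi]}^2\ge e^{-2}\partial(E)$, and
\[\eta[f,B_\phi]=\begin{pmatrix}\eta I&-B_\phi\end{pmatrix}(1-\Pi)\hat f\,\Pi\binom{B_\phi}{\eta I}.\]
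By \eqref{E:Hessian}, $\frac{d^2}{dt^2}\Lambda(tf)=2\|(1-\Pi)\hat f\Pi\|_{HS}^2\ge2\epsilon\,\partial(E)$ for some $\epsilon=\epsilon(b,\eta)>0$. Hence $\Lambda(\ind E)\ge\Phi_\eta(\ind E)+\epsilon\,\partial(E)$, and by (i),
\begin{equation}\label{E:thick}
\Lambda(\ind E)\ge0\qquad\text{if }\partial(E)>v.
\end{equation}

\smallskip\noindent{\bf Small cuts.}
Let $\phi\in\Z^m$; we may assume $\min\phi=0$. Then $\phi=\sum_{l}\ind{E_l}$, where $E_l=\{\phi\ge l\}$ and $1\le l\le\max\phi$. Call $l$ thin if $\partial(E_l)\le v$. Let $l_1$ be the first thin level, and let $l_1'$ be the last thin level with $|E_{l_1}\setminus E_{l_1'}|\le N$. Let $l_2$ be the next thin level, and continue in the same way. Since $|E_{l_j}\setminus E_{l_{j+1}}|>N$, this produces at most $1+\frac mN$ disjoint intervals $[l_j,l_j']$, which contain all thin levels. By \eqref{E:super} and \eqref{E:thick}, it suffices to show, for each such interval $[l,l']$, that
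\[\Lambda(\psi)\ge-Cv,\qquad\text{where }\psi=\ind{E_l}+\dots+\ind{E_{l'}}.\]

We have $\partial(E_l\setminus E_{l'})\le2v$, so (ii) gives $|E_l\setminus E_{l'}|\le2v/c_0$. Let $B'$ be obtained from $B$ by deleting the rows and columns in $E_l\setminus E_{l'}$. Then $L_\eta(B_\psi)\ge L_\eta(B'_\psi)-Cv$ by \eqref{E:CB}, and $L_\eta(B)\le L_\eta(B')+Cv$ by interlacing. On the remaining indices, $\psi=t\ind{E_{l'}}$ with $t=l'-l+1$. Split $B'$ into blocks according to $E_{l'}$ and its complement, and let
\[\Xi(x,y)=L_\eta\begin{pmatrix}B_{11}&xB_{12}\\yB_{21}&B_{22}\end{pmatrix},\qquad x,y\ge0 .\]
Since $\hs{B_{12}}^2+\hs{B_{21}}^2\le v$, the bound \eqref{E:commutator} for this matrix shows that both partial derivatives of $\Xi$ are at most $C(x+y)v$ in absolute value. Also $\Xi(x,0)\ge\Xi(0,0)$ by \eqref{E:CB}, because a nonzero minor of the block diagonal matrix keeps its value in the block triangular one. Therefore
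\[L_\eta(B'_\psi)=\Xi(e^t,e^{-t})\ge\Xi(e^t,0)-Cv\ge\Xi(0,0)-Cv\ge\Xi(1,1)-Cv=L_\eta(B')-Cv.\qedhere\]
\end{proof}

Lemma \ref{L:large} bounds the flux in terms of $\cE$, which involves all of $H$. In contrast, for $E\subseteq S$,
\[\partial(E)=\sum_{i,j\in S}\Gamma_{ij}\big(\ind E(i)-\ind E(j)\big)^2\]
involves only the entries that survive the truncation. The next lemma compares the two.

\begin{lemma}\label{L:extension}
Let $S$ contain each index independently, with a common probability bounded away from zero. Suppose that $\kappa\log n\to0$ and $\frac v{n\kappa}\to\infty$. With probability tending to one,
\begin{enumerate}[label=(\roman*)]
\item $\sum_{j\in S}\Gamma_{ij}\ge c$ for every $i\in[n]$;
\item for every $E\subseteq S$, there is $f\in\R^n$ with $f|_S=\ind E$ and $\cE(f)\le C(\partial(E)+v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S_1\cup S_2$, where $S_1$ and $S_2$ are independent and contain each index independently with probability $p\ge c$. By Hoeffding's inequality, except with probability $ne^{-p^2/(2\kappa)}$,
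\[\sum_{j\in S_1}\Gamma_{ij}\ge\frac p2\qquad\text{for all }i\in[n].\]
This proves (i). Condition on such an $S_1$.

On $\R^{S_1}$ we have $\sum_{i,j\in S_1}\Gamma_{ij}(x_i-x_j)^2\ge p\|x\|^2-2\langle x,\Gamma x\rangle$. Since $\hs\Gamma^2\le n\kappa$, the quadratic form on the left has at most $Cn\kappa$ eigenvalues below $\frac p2$. Let $V_0$ be the span of the corresponding eigenvectors. Then $\dist(\ind E|_{S_1},V_0)^2\le C\partial(E)$ for every $E\subseteq S$. The averaging operator
\[(\mathcal Ax)_i=\frac{\sum_{j\in S_1}\Gamma_{ij}x_j}{\sum_{j\in S_1}\Gamma_{ij}},\qquad i\in[n],\]
has norm at most $\frac2p$. Let $V=\mathcal AV_0$, and for $E\subseteq S$ let $g=\mathcal A(\ind E|_{S_1})\in[0,1]^n$. Then
\begin{equation}\label{E:g}
\dist(g,V)^2+\sum_{i\in S}(g_i-\ind E(i))^2+\sum_{i,j\in S}\Gamma_{ij}(g_i-g_j)^2\le C\partial(E).
\end{equation}
Here the second term is bounded by Jensen's inequality, and the third by the triangle inequality. Let $f$ equal $\ind E$ on $S$ and $g$ off $S$. Since $\cE(\cdot)\le4\|\cdot\|^2$, we have $\cE(f)\le2\cE(g)+C\partial(E)$, and it remains to bound $\cE(g)$.

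For $x\in\R^n$, put $w_{ij}(x)=\Gamma_{ij}\min\{1,|x_i-x_j|\}^2$ and
\[W(x)=\Big(\sum_{i,j}w_{ij}(x)\Big)^{1/2},\qquad W_2(x)=\Big(\sum_{i,j\in S_2}w_{ij}(x)\Big)^{1/2}.\]
Both functions are $1$-Lipschitz for the seminorm $\sqrt\cE$. For fixed $x$, $\E W_2(x)^2=p^2W(x)^2$. Adding or removing $i$ from $S_2$ changes $W_2(x)^2$ by at most $2\sum_jw_{ij}(x)\le2$, and the squares of these bounds sum to at most $4W(x)^2$. By the bounded differences inequality,
\[\P\left[W_2(x)<\tfrac p2W(x)\right]\le e^{-cW(x)^2}.\]

Let $\epsilon=\frac p{16}$. For each $\rho\in\{2^j\sqrt v:j\ge0\}$, choose an $\epsilon\rho$-net, for $\sqrt\cE$, of the set $\{x\in V:\cE(x)\le9\rho^2\}$. It can be taken to have at most $e^{Cn\kappa}$ points. Since $n\kappa\ge1$ and $\frac v{n\kappa}\to\infty$, we have $\sum_\rho e^{Cn\kappa-c\rho^2}\to0$. So with probability tending to one, for every $\rho$, every point $x$ of the corresponding net with $W(x)\ge\frac\rho2$ satisfies $W_2(x)\ge\frac{p\rho}4$.

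On this event, suppose that $\cE(g)\ge v$, and choose $\rho$ with $\rho\le\sqrt{\cE(g)}<2\rho$. Note that $W(g)=\sqrt{\cE(g)}$. Assume that $\partial(E)\le c'\rho^2$ for a small constant $c'$. By \eqref{E:g}, $g$ is within $2\epsilon\rho$ of a net point $x$, in the seminorm $\sqrt\cE$. Then $W(x)\ge\frac\rho2$, and hence
\[W_2(g)\ge\frac{p\rho}4-2\epsilon\rho=\frac{p\rho}8 .\]
But \eqref{E:g} gives $W_2(g)^2\le Cc'\rho^2$, a contradiction for small $c'$. Thus $\cE(g)\le\max\{v,C\partial(E)\}$ for all $E$.
\end{proof}

\section{Convergence}\label{S:convergence}

We start with damping, where the similarity is deterministic and only the mean flux is needed.

\begin{proof}[Proof of Theorem \ref{T:soft}]
Fix $z$ with $r_-<|z|<r_+$ and use the model \eqref{E:model}. Here $S=[n]$, $DH-z=DB$, and the $y_i$ satisfy \eqref{E:reg} with $\gamma=\frac12$. Fix $\eta\le\eta_0$. By Corollary \ref{T:variational}, there is a deterministic $\phi$ with
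\begin{equation}\label{E:soft}
\E L_\eta(B_\phi)\le\E L_0(B)+\epsilon_\eta n+o(n),
\end{equation}
where $\epsilon_\eta\to0$ as $\eta\to0$. The right side is at most $Cn$. Since $\sigma_j(H_\phi)\le\sigma_j(B_\phi)+r/\delta$, it follows that $\sum_j\log^+\sigma_j(H_\phi)\le C_\eta n$.

We claim that
\begin{equation}\label{E:EMI}
\|[\phi,H]\|_1\le2\sum_j\log^+\sigma_j(H_\phi).
\end{equation}
This is a case of the exponential metric increasing property \cite{Bha}, and can be seen as follows. The Hermitian matrix $Y=H^*\phi H-\phi$ has trace zero and $\|Y\|_1=\|[\phi,H]\|_1$. Let $k$ be the number of its positive eigenvalues. The function $t\mapsto\log\|\bigwedge^kH_{t\phi}\|$ vanishes at $0$ and is convex, by the three lines theorem. Since $H_{t\phi}=H(1+tY+O(t^2))$, its right derivative at $0$ is $\frac12\|Y\|_1$. Comparing with its value at $t=1$ gives \eqref{E:EMI}.

Thus $\|[\phi,H]\|_1\le C_\eta n$, and Corollary \ref{L:all} gives $\E\Phi_\eta(\phi)=o(n)$. By convexity,
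\[\E L_\eta(B_\phi)\ge\E L_\eta(B)+\E\Phi_\eta(\phi)=n\ell(\eta)+o(n).\]
Combine this with \eqref{E:soft} and $L_0\le L_\eta$, and let $n\to\infty$ and then $\eta\to0$. This shows that $\frac1n\E L_0(B)\to\ell(0+)$. By Lemma \ref{L:conc} and the law of large numbers,
\[\frac1n\log|\det(DH-z)|\to\E\log|d|+\ell(0+)=\frac12\E\log\frac{r^2+u_0^2|d|^2}{1+u_0^2}=:\omega(r)\]
in probability.

The equation $q(u_0)=1$ reads $\E\frac{|d|^2}{r^2+u_0^2|d|^2}=\frac1{1+u_0^2}$, so the expression defining $\omega$ is stationary in $u_0$. Hence
\[r\omega'(r)=\E\frac{r^2}{r^2+u_0^2|d|^2}=\frac1{1+u_0^2}.\]
The last equality says that $F=\frac1{1+u_0^2}$ solves \eqref{E:ring}. So $\frac1{2\pi}\Delta\omega(|z|)$ is the single ring law on the open annulus, where it has mass one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
For parts (a) and (c), fix $z$ with $0<r=|z|<\sqrt\alpha$. Let $S$ be the uniform $m$-element set, and let $B=H_{SS}-z\Theta_{SS}^{-1}$, so that $|\det B|=|\det(U_m-z)|$.

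We can couple $S$ with a set containing each index independently with probability $\alpha$, so that the expected size of the symmetric difference is $o(n)$. By interlacing and Corollary \ref{L:all}, for every $\eta>0$,
\begin{equation}\label{E:Leta}
\tfrac1nL_\eta(B)\to\ell(\eta)\qquad\text{in probability},
\end{equation}
where $\ell$ corresponds to $\P[|d|=1]=\alpha=1-\P[d=0]$. In this case $u_0^2=\frac{\alpha-r^2}{1-\alpha}$ and
\[\frac{\ell(0+)}\alpha=\frac12\log\alpha+\frac{1-\alpha}{2\alpha}\log\frac{1-\alpha}{1-|z|^2}.\]
Applying $\frac1{2\pi}\Delta$ gives the density of $\mu_\alpha$, which has mass one on $\{0<|z|<\sqrt\alpha\}$. By \eqref{E:Leta} and $L_0\le L_\eta$, it is therefore enough to prove that for every $t>0$,
\begin{equation}\label{E:goal}
\lim_{\eta\to0}\limsup_{n\to\infty}\P\big[L_\eta(B)-L_0(B)>tn\big]=0 .
\end{equation}
Conditionally on $S$, the results of Section \ref{S:scaling} apply to $B$ with $\gamma=\frac12$ and $K$ depending only on $r$.

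\smallskip\noindent{\bf (c)} The matrix $H_{SS}$ is symmetric, so \eqref{E:goal} follows from Corollary \ref{T:variational} with $\phi=0$ and Markov's inequality.

\smallskip\noindent{\bf (a)} The hypothesis is $\kappa\sqrt n\to0$. Let $v=n^{1/4}\kappa^{-1/2}$, so that
\begin{equation}\label{E:v}
n\kappa=o(v),\qquad\sqrt n=o(v),\qquad v\kappa\to0 .
\end{equation}
Fix $\eta\le\frac1e$. We verify the hypotheses of Lemma \ref{L:slabs}.

Let $S'$ contain each index independently with probability $\frac mn$, coupled with $S$ so that one of the two sets contains the other. Then $\E|S\triangle S'|\le\sqrt n=o(v)$. Write $\Phi'$ and $\partial'$ for the quantities defined from $S'$, with the same phases. By Lemmas \ref{L:large} and \ref{L:extension}, for each real $\zeta\ge\eta_1$, with probability tending to one,
\[\max_{E\subseteq S'}\frac{|\Phi'_\zeta(\ind E)|}{\partial'(E)+v}\le\frac C{\sqrt v}\sup_{f\in\R^n}\frac{|\Phi'_\zeta(f)|}{\sqrt{\cE(f)}},\]
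and the right side has second moment at most $Cn\kappa/v\to0$. By \eqref{E:commutator} and \ref{Montel}, the left side also tends to zero in probability at $\zeta=\eta$.

Adding or removing one index changes a cut by at most $2$. It changes the zero-extended resolvent by a matrix of rank at most $2$ and norm at most $2/\eta$. By \eqref{E:flux}, it thus changes the flux of an indicator by at most an absolute constant. Passing from $S'$ to $S$, we conclude that
\[\max_{E\subseteq S}\frac{|\Phi_\eta(\ind E)|}{\partial(E)+v}\to0\qquad\text{in probability}.\]
So hypothesis (i) of Lemma \ref{L:slabs} holds with probability tending to one.

Since $\kappa|S\triangle S'|\to0$ in probability, Lemma \ref{L:extension}(i) shows that with probability tending to one, $\sum_{j\in S}\Gamma_{ij}\ge c_0$ for all $i$, where $c_0>0$ is a constant. If $E\subseteq S$ and $|E|\le N:=\frac{c_0}{2\kappa}$, then
\[\partial(E)=2\sum_{i\in E}\sum_{j\in S\setminus E}\Gamma_{ij}\ge2|E|(c_0-\kappa N)=c_0|E| .\]
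This is hypothesis (ii). By Lemma \ref{L:slabs} and \eqref{E:v}, with probability tending to one,
\[L_\eta(B)\le\inf_{\phi\in\Z^S}L_\eta(B_\phi)+C_\eta vn\kappa=\inf_{\phi\in\Z^S}L_\eta(B_\phi)+o(n).\]

Rounding the coordinates of $\phi$ down to integers changes each singular value of $B_\phi$ by a factor of at most $e$. So by \eqref{E:excess},
\[\inf_{\phi\in\Z^S}L_\eta(B_\phi)-L_0(B)\le\inf_{\phi\in\R^S}L_{e\eta}(B_\phi)-L_0(B).\]
The right side is nonnegative, and has mean at most $Cn\eta^{1/4}$ by Lemma \ref{L:random}. Markov's inequality now gives \eqref{E:goal}.

\smallskip\noindent{\bf (b)} Let $b=\lceil3\epsilon^{-4}\rceil$, let $M$ be a positive integer, and let $w=bM$. Consider the directed multigraph with vertices $0,1,\dots,M$ and $x_1,\dots,x_M$, and with the following edges:
\begin{itemize}
\item $w$ parallel \emph{forward} edges from $j-1$ to $j$, for each $1\le j\le M$;
\item $w-M$ parallel \emph{return} edges from $M$ to $0$;
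\item for each $l$, one edge from $M$ to $x_l$, one edge from $x_l$ to $0$, and $w-1$ loops at $x_l$.
\end{itemize}
Every vertex has in-degree and out-degree $w$, and there are $n=(2M+1)w$ edges. Index the coordinates by the edges. Define $H$ by placing, for each vertex, a unitary $w\times w$ Fourier matrix in the columns of its incoming edges and the rows of its outgoing edges. Then $H$ is unitary and
\[n\max_{i,j}|H_{ij}|^4=\frac{2M+1}w\le\frac3b\le\epsilon^4 .\]

If $\det H_{II}\ne0$, then the edge set $I$ is balanced: it has equal in-degree and out-degree at each vertex. The coefficients of the characteristic polynomial of $U_m$ are, up to sign, sums of its principal minors. So the multiplicity of the eigenvalue $0$ is at least the minimum of $|S\setminus I|$ over balanced $I\subseteq S$.

A balanced $I\subseteq S$ contains the same number of edges in each of the $M$ forward bundles. That number is at most the number of return edges in $S$, plus the number of $l$ for which both $M\to x_l$ and $x_l\to0$ lie in $S$. By Chebyshev's inequality, with probability tending to one as $M\to\infty$, this sum equals
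\[\alpha(w-M)+\alpha^2M+o(M)=\alpha w-\alpha(1-\alpha)M+o(M),\]
while $S$ contains $\alpha wM+o(M^2)$ forward edges. Hence every balanced $I\subseteq S$ satisfies $|S\setminus I|\ge\alpha(1-\alpha)M^2-o(M^2)$. Since $m\sim2\alpha bM^2$ and $b\le4\epsilon^{-4}$,
\[\mu_m(\{0\})\ge\frac{1-\alpha}{2b}-o(1)\ge\frac{(1-\alpha)\epsilon^4}8-o(1).\qedhere\]
\end{proof}

\end{document}
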